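\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{thm}{Theorem}

\title{\textbf{Neural Scaling Laws, One Sample at a Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a linear teacher-student model with eigenvalues $\lambda_i= i^{-(1+\alpha)}$, the test loss falls as $D^{-\alpha}$ in the dataset size and as $P^{-\alpha}$ in the number of parameters. Bahri, Dyer, Kaplan, Lee and Sharma derived this pair of laws by the replica method. We prove both by expanding one square and solving a scalar recursion. The proof inverts no matrix and uses no concentration inequality. It needs only a fourth moment condition, which holds for Gaussian features, for bounded eigenfunctions, and for invariant kernels with power-law spectra on tori and spheres. Without some condition on the features the laws are false. For Gaussian features, a second short argument recovers the replica prediction with its exact constant and yields all four scaling regimes.
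\end{abstract}

The loss of a trained network often decreases as a power of the dataset size $D$ or the parameter count $P$ \cite{kaplan}. Bahri et al.\ \cite{bahri} sorted these laws into four regimes and realized each in a linear random feature model. Their central result, Eq.~(4) of \cite{bahri}, is that the spectrum of the feature covariance fixes both nontrivial exponents:
\begin{equation}\label{eq:main}
\lambda_i=i^{-(1+\alpha)}\qquad\Longrightarrow\qquad L(D)\propto D^{-\alpha},\quad L(P)\propto P^{-\alpha}.
\end{equation}
Here $\alpha>0$, $L(D)$ is the loss with unlimited features, and $L(P)$ is the loss with unlimited data. How much machinery does \eqref{eq:main} require? For which features is it true?

In this work we take \eqref{eq:main} as the main theorem of \cite{bahri} and give an elementary proof. It follows the effect of one additional data point, or one additional feature, on the loss.

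\section{Scaling laws for random feature models}

\subsection{Variance-limited regime}
When the larger of $D$ and $P$ grows and the smaller stays fixed, the loss approaches its limit with exponent $1$. In a linear model this is the usual variance of least squares.

\subsection{Resolution-limited regime}
When one of $D$ and $P$ is infinite and the other grows, the loss follows \eqref{eq:main}. This is the difficult case. The derivation in \cite{bahri} starts from the replica formula of \cite{canatar}, which treats linear forms in the features as Gaussian, and evaluates it with hypergeometric asymptotics.

\subsection{Elementary derivation}
Both losses measure what remains of the feature covariance after $n$ random vectors are projected out. Suppose the modes beyond the $k$-th have total variance at most half the current loss. We show that one more vector then removes a fraction of order at least $1/k$ of the loss. Consequently the number of resolved modes grows linearly in $n$, which gives \eqref{eq:main}.

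\subsection{Summary of contributions}
\begin{enumerate}
\item We prove \eqref{eq:main} with matching upper and lower bounds under a fourth moment condition (Theorem~\ref{thm:rate}). The whole proof is Supplement~\ref{app:rate}, and it cites no other result.
\item For Gaussian features we obtain the constant in \eqref{eq:main}, with relative error $\cO(1/D)$ or $\cO(1/P)$, and exhibit all four regimes (Theorem~\ref{thm:gauss}). This proof is independent of the first.
\item We verify the condition for the standard feature models, and show by example that it cannot simply be dropped.
\end{enumerate}
The three numbered theorems of \cite{bahri} are general bounds whose proofs were already a few lines long. We reprove them in Supplement~\ref{app:general} for completeness and claim no improvement there.

\subsection{Related works}
Statistical physics derivations of these learning curves appear in \cite{bordelon,canatar,maloney}. Rigorous versions of the replica formulas were established in \cite{cheng,defilippis}. Those papers also treat fixed targets, noise and regularization. Their proofs are long and rest on concentration of quadratic forms and resolvent estimates.

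For Gaussian features, the shortest earlier route we know to the exponent is the randomized SVD bound of Halko, Martinsson and Tropp \cite[Theorem 10.5]{hmt}, recently refined in \cite{epperly}. It first bounds the error by the pseudoinverse of a block of the sample matrix, and then computes an inverse Wishart moment. Our proof of Theorem~\ref{thm:rate} needs neither step, and it applies even when that block is rank deficient with positive probability.

The closest work in method is the multilevel Monte Carlo scheme of Wasilkowski and Wo\'zniakowski \cite{ww} and Krieg \cite{krieg}. We owe to them the idea of using fresh samples to estimate the leading coefficients of the current residual. One could obtain our rate by adapting their estimator to the given data distribution and comparing it with the trained model. We apply the idea to the projector itself, one sample at a time. This removes the auxiliary estimator, its schedule of levels, and the comparison. Similar single steps and moment conditions are standard for stochastic gradient descent \cite{jain,gruhlke}, and a recursion for the expected residual drives the analysis of randomly pivoted Cholesky \cite{rpc}. The lower bound is classical \cite{mw}.

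For Theorem~\ref{thm:gauss} the closest works are \cite{dllm,dr}. The idea of bounding the expected projector at size $n$ by the error at size $n-1$, through rank-one updates, comes from Derezi\'nski and Rebrova \cite{dr}. The two-sided estimates in those papers need $n$ to be smaller than $\sum_i\lambda_i/\lambda_1$, which is a constant for a power law. We observe that a one-sided bound, summed in two ways, already determines the constant. The factor that relates $L(D,P)$ to $L(P)$ is known \cite{tyuc,epperly}, and the resulting joint law appears asymptotically in \cite{maloney}.

\section{One projection, four regimes}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the Frobenius norm, and $\asymp$ means equality up to constant factors. Proofs of the theorems are collected in the supplement.

\subsection{Linear random feature models}
We use the model of \cite[Section 2.3]{bahri}. A vector $F(x)$ of $S\le\infty$ features has second moment matrix $\mathcal C$, with summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We work in its eigenbasis $e_i$ and write
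\[
A=\mathcal C^{1/2},\qquad F(x)=Az(x),\qquad \tau_k=\sum_{i>k}\lambda_i .
\]
The $z_i(x)$ are the eigenfunctions of the kernel. The vector $z$ is \emph{isotropic}, meaning that $\E[z_iz_j]=\delta_{ij}$.

The teacher is $\omega\cdot F(x)$, with independent standard normal weights $\omega_i$. The student has features $w_\mu\cdot F(x)$ for $\mu\le P$, where the $w_\mu$ are independent copies of an isotropic vector $w$. Training returns the least squares fit of minimum norm on $D$ independent inputs. The loss $L(D,P)$ is the squared test error, averaged over everything. We omit the overall factor $1/(2S)$ used in \cite{bahri}. When $S=\infty$, series such as $v\cdot z$ are taken in mean square.

\subsection{Duality}
Let $F_1,F_2,\dots$ be independent copies of $Az$. Let $Q_n$ be the orthogonal projector onto the complement of the span of $F_1,\dots,F_n$, and define
\begin{equation}\label{eq:R}
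R_n[z]=\E\|Q_nA\|^2=\sum_i\lambda_i\,\E|Q_ne_i|^2=\E|Q_nF_{n+1}|^2 .
\end{equation}

A student with all the features learns the component of $\omega$ in the span of the training vectors. Its error at $x$ is therefore $\omega\cdot Q_DF(x)$. A student with infinite data learns the orthogonal projection of the teacher onto its own features. In the orthonormal basis $z_i(x)$, the teacher has coordinates $A\omega$ and these features have coordinates $Aw_\mu$. The squared error is then $|Q_PA\omega|^2$, with $Q_P$ built from the vectors $Aw_\mu$. Averaging over $\omega$ gives
\begin{equation}\label{eq:dual}
L(D)=R_D[z],\qquad L(P)=R_P[w].
\end{equation}
These are the losses in Eqs.~(3) and (2) of \cite{bahri}. Both halves of \eqref{eq:main} are thus one statement about $R_n$.

\subsection{Resolution-limited exponents}
We say that an isotropic vector $z$ satisfies the \emph{moment condition} with constant $B$ if
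\begin{equation}\label{eq:M}
\E\big[(z_1^2+\dots+z_k^2)\,(v\cdot z)^2\big]\le Bk\,|v|^2\qquad\text{for all $k\ge1$ and $v\in\ell^2$}.
\end{equation}
For finite $S$ we set $z_i=\lambda_i=0$ when $i>S$.

\begin{thm}\label{thm:rate}
Let $z$ satisfy \eqref{eq:M}, and let $\tau_k\le T(k+1)^{-\alpha}$ for all $k\ge0$. Then for every $n\ge0$,
\begin{equation}\label{eq:rate}
\tau_n\;\le\;R_n[z]\;\le\;2T\Big(1+\frac{n}{4\alpha B}\Big)^{-\alpha}.
\end{equation}
In particular, let $\lambda_i\asymp i^{-(1+\alpha)}$ for $i\le S$. Then $L(D)\asymp D^{-\alpha}$ if $z$ satisfies \eqref{eq:M}, and $L(P)\asymp P^{-\alpha}$ if $w$ does. These estimates hold for $1\le D,P\le S/2$, with constants independent of $S$.
\end{thm}

\subsubsection{Data manifolds and kernels}
Gaussian vectors satisfy \eqref{eq:M} with $B=3$. This covers the setting of the replica calculation, and also students built on a uniformly random subspace of the teacher features.

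The condition also holds for translation invariant kernels on a torus, the example of \cite{bahri}, and for rotation invariant kernels with power-law spectra on a sphere, in both cases with uniform data. If such a kernel on a $d$-dimensional manifold has $\lambda_i\asymp i^{-(1+s/d)}$, then $L(D)\asymp D^{-s/d}$. This is the predicted $1/d$ law, with no logarithmic correction. Supplement~\ref{app:examples} checks these cases.

\subsection{From bounds to exact asymptotics}
For Gaussian features we can identify the constant of proportionality, and also treat finite $D$ and $P$ together.

\begin{thm}\label{thm:gauss}
Let $S=\infty$ and $\lambda_i=i^{-(1+\alpha)}$, and let $z$ and $w$ have independent standard normal coordinates. Then
\begin{equation}\label{eq:sharp}
R_n=c^{1+\alpha}\,n^{-\alpha}\big(1+\cO(1/n)\big),\qquad c=\frac{\pi/(1+\alpha)}{\sin\big(\pi/(1+\alpha)\big)} .
\end{equation}
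Moreover, for $|D-P|\ge2$,
\begin{equation}\label{eq:joint}
L(D,P)=\Big(1+\frac{\min(D,P)}{|D-P|-1}\Big)\,R_{\min(D,P)} .
\end{equation}
\end{thm}

The first factor in \eqref{eq:joint} gives the two variance-limited laws, with exponent exactly $1$. The second gives the two resolution-limited laws, with exponent $\alpha$.

\section{Discussion}
The exponent in \eqref{eq:main} has a simple origin. No choice of $n$ vectors does better than the top $n$ modes. Under \eqref{eq:M}, $n$ random vectors do as well as a fixed fraction of those modes. Data points and student features enter through the same projector, so their exponents agree.

\subsection{Limitations}
No distributional hypothesis accompanies \eqref{eq:main} in \cite{bahri}, but one is needed. The model of Hutter \cite{hutter} has the same spectrum and a smaller exponent (Supplement~\ref{app:examples}). We do not claim that \eqref{eq:M} is the weakest possible condition.

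We obtain the exact constant, and the variance-limited law for the mean loss, only for Gaussian features. For general features we prove the latter law in probability, and it can fail in mean. As in the derivation of \eqref{eq:main} in \cite{bahri}, the teacher is isotropic and the labels are noiseless.

\section{Outlook}
Our proof uses only that the features at hand span a growing subspace, and that each new one correlates with the residual. It would be interesting to know whether a similar one-step estimate holds for features learned during training, and whether they can improve the exponent for structured targets.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\Large Supplemental Material}\end{center}

\section{Proof of Theorem 1}\label{app:rate}

We assume \eqref{eq:M} and $\tau_k\le T(k+1)^{-\alpha}$, and show that $\tau_n\le R_n\le 2T\big(1+n/(4\alpha B)\big)^{-\alpha}$.

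\begin{proof}
\emph{Lower bound.} The numbers $1-|Q_ne_i|^2$ lie in $[0,1]$. Their sum is the rank of $I-Q_n$, which is at most $n$. Hence $\sum_i\lambda_i(1-|Q_ne_i|^2)\le\lambda_1+\dots+\lambda_n$, and $R_n\ge\tau_n$.

\medskip\noindent
\emph{One more sample.} Write $F_{n+1}=Az$, with $z$ independent of $Q_n$. The projector $Q_{n+1}$ annihilates $Az$, and $|Q_{n+1}v|\le|Q_nv|$ for every $v$. So for any $\eta\ge0$,
\[
|Q_{n+1}Ae_i|^2\le|Q_nA(e_i-\eta z_iz)|^2 .
\]
Expand the square and use $\E[z_iz]=e_i$:
\[
\E|Q_{n+1}Ae_i|^2\le(1-2\eta)\,\E|Q_nAe_i|^2+\eta^2\,\E\big[z_i^2\,|Q_nAz|^2\big].
\]
Sum over $i$, with a common $\eta$ for $i\le k$ and with $\eta=0$ for $i>k$. The modes $i\le k$ contribute at least $R_n-\tau_k$ to $R_n$, because $|Q_nAe_i|^2\le\lambda_i$. To bound the last term, condition on $Q_n$ and apply \eqref{eq:M} to each row of $Q_nA$. The result is
\begin{equation}\label{eq:step}
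R_{n+1}\le R_n-2\eta\,(R_n-\tau_k)+\eta^2Bk\,R_n .
\end{equation}

\medskip\noindent
\emph{Counting resolved modes.} The sequence $R_n$ is nonincreasing, so we need only consider it while it is positive. Write $R_n=2T\,r_n^{-\alpha}$. Then $r_n\ge1$, since $R_n\le\tau_0\le T$. Take $k=\lfloor r_n\rfloor$, so that $\tau_k\le R_n/2$, and take $\eta=1/(2Br_n)$. Now \eqref{eq:step} gives
\[
R_{n+1}\le\Big(1-\frac1{4Br_n}\Big)R_n,\qquad\text{hence}\qquad r_{n+1}\ge r_n+\frac1{4\alpha B},
\]
by the inequality $(1-u)^{-1/\alpha}\ge1+u/\alpha$ for $0\le u<1$. Therefore $r_n\ge1+n/(4\alpha B)$, which is the upper bound.

\medskip\noindent
\emph{Power laws.} Suppose $a\,i^{-(1+\alpha)}\le\lambda_i\le b\,i^{-(1+\alpha)}$ for $i\le S$. Comparison with an integral shows that we may take $T=b(1+1/\alpha)$. For $2n\le S$ we have $\tau_n\ge n\lambda_{2n}\ge a\,2^{-(1+\alpha)}n^{-\alpha}$. The claims about $L(D)$ and $L(P)$ now follow from \eqref{eq:dual}.
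\end{proof}

\section{Proof of Theorem 2}\label{app:gauss}

We use two elementary facts. First, $\E[1/\chi^2_m]=1/(m-2)$ for $m\ge3$. Second, if $G$ is the Gram matrix of linearly independent vectors, then $1/(G^{-1})_{jj}$ is the squared distance from the $j$-th vector to the span of the others.

\begin{proof}[Proof of \eqref{eq:sharp}]
Fix $n\ge3$ and let $X$ have columns $F_1,\dots,F_n$. Its rows are $\sqrt{\lambda_i}\,g_i^T$, with independent $g_i\sim\mathcal N(0,I_n)$. The matrices $G=X^TX=\sum_i\lambda_ig_ig_i^T$ and $G_i=G-\lambda_ig_ig_i^T$ are almost surely positive definite. Since $Q_n=I-XG^{-1}X^T$, the Sherman--Morrison formula gives
\[
|Q_ne_i|^2=1-\lambda_i\,g_i^TG^{-1}g_i=\frac{u_i}{u_i+\lambda_i},\qquad u_i=\frac1{g_i^TG_i^{-1}g_i}.
\]
The matrix $G_i$ is independent of $g_i$ and has a rotation invariant law, so we may rotate $g_i$ onto the last axis. Using $G_i\preceq G$ and \eqref{eq:R},
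\[
\E u_i=\E\frac1{|g_i|^2}\;\E\frac1{(G_i^{-1})_{nn}}\le\frac1{n-2}\,\E\frac1{(G^{-1})_{nn}}=\frac{R_{n-1}}{n-2}=:t .
\]
The function $u/(u+\lambda_i)$ is increasing and concave. By Jensen's inequality,
\begin{equation}\label{eq:mode}
\E|Q_ne_i|^2\le\frac t{t+\lambda_i}.
\end{equation}

Let $N(t)=\sum_i\lambda_i/(t+\lambda_i)$. Insert \eqref{eq:mode} into the identity $\sum_i(1-|Q_ne_i|^2)=n$, and then into \eqref{eq:R}. This gives
\begin{equation}\label{eq:two}
N(t)\le n,\qquad R_n\le t\,N(t).
\end{equation}
Since $c=\int_0^\infty dx/(1+x^{1+\alpha})$, comparing the sum with its integral shows that
\begin{equation}\label{eq:N}
c\,t^{-1/(1+\alpha)}-1\le N(t)\le c\,t^{-1/(1+\alpha)} .
\end{equation}
Thus \eqref{eq:two} implies $t\ge\big(c/(n+1)\big)^{1+\alpha}$ and $R_n\le c\,t^{\alpha/(1+\alpha)}$. In terms of $y_n=\log\big(n^\alpha R_n/c^{1+\alpha}\big)$, these two bounds yield
\[
y_{n-1}\ge(1+\alpha)\log\frac{n-2}{n+1},\qquad y_n\le\frac\alpha{1+\alpha}\,y_{n-1}+\alpha\log\frac n{n-2}.
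\]
The first says that $y_n\ge-\cO(1/n)$. Iterating the second, with $\rho=\alpha/(1+\alpha)<1$, gives
\[
y_n\le\rho^{\,n-2}y_2+\sum_{m=3}^n\rho^{\,n-m}\frac{2\alpha}{m-2}=\cO(1/n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:joint}]
This is the standard computation \cite{tyuc,epperly}. Let $Z$ have columns $z(x_1),\dots,z(x_D)$ and let $W$ have columns $w_1,\dots,w_P$. The trained weights are $(Z^TAW)^+Z^TA\omega$, so
\[
L(D,P)=\E\,\big\|A-AW(Z^TAW)^+Z^TA\big\|^2 .
\]
Transposing the matrix exchanges $Z$ and $W$. We may therefore assume $D\ge P+2$.

Condition on $W$. Let the columns of $U$ be an orthonormal basis of the range of $AW$, so that $Q_P=I-UU^T$, and put $H=Z^TU$. When $H$ has full column rank, the fitted matrix is $UH^+Z^TA=UU^TA+UH^+Z^TQ_PA$. The squared norm above then equals
\begin{equation}\label{eq:ls}
\|Q_PA\|^2+\big\|(H^TH)^{-1}H^TZ^TQ_PA\big\|^2 .
\end{equation}
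Here $H$ is a $D\times P$ standard Gaussian matrix, independent of $Z^TQ_PA$. The second term thus has mean $\|Q_PA\|^2\,\E\operatorname{Tr}(H^TH)^{-1}$. Each of the $P$ diagonal entries of $(H^TH)^{-1}$ is distributed as $1/\chi^2_{D-P+1}$, with mean $1/(D-P-1)$. Averaging over $W$ completes the proof.
\end{proof}

\subsubsection*{Remarks on the replica formula}
In our normalization, the formula used in \cite{bahri} is
\[
L(D)=\frac{\kappa^2}{1-\gamma}\sum_i\frac{\lambda_i}{(\kappa+D\lambda_i)^2},\qquad
\sum_i\frac{\lambda_i}{\kappa+D\lambda_i}=1,\qquad
\gamma=\sum_i\frac{D\lambda_i^2}{(\kappa+D\lambda_i)^2}.
\]
Subtracting the third equation from the second gives $1-\gamma=\kappa\sum_i\lambda_i/(\kappa+D\lambda_i)^2$. The prediction is therefore $L(D)=\kappa$, where $N(\kappa/D)=D$. By \eqref{eq:N}, $\kappa=c^{1+\alpha}D^{-\alpha}(1+\cO(1/D))$, in agreement with \eqref{eq:sharp}.

\subsubsection*{Remarks on general features}
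Identity \eqref{eq:ls} does not use Gaussianity. For fixed $W$, the law of large numbers gives $H^TH/D\to I$. The matrix $H^TZ^TQ_PA$ is a sum of $D$ independent copies of $U^Tzz^TQ_PA$, which has mean zero. If it also has finite variance, the excess loss is $\cO(1/D)$ in probability. Exchanging $Z$ and $W$ gives the corresponding $\cO(1/P)$ statement.

\section{Examples and counterexamples}\label{app:examples}

\subsubsection*{Fourth moments}
If $\E(v\cdot z)^4\le B|v|^4$ for all $v$, then \eqref{eq:M} follows from the Cauchy--Schwarz inequality. Gaussian vectors and vectors of independent signs have this property with $B=3$.

\subsubsection*{Bounded eigenfunctions}
If $z_1^2+\dots+z_k^2\le Bk$ pointwise for every $k$, then \eqref{eq:M} follows from isotropy. The real Fourier basis of a torus has this property with $B=2$.

More generally, suppose a group acts transitively on the inputs and preserves both the data distribution and a continuous kernel. The sum of squares of an orthonormal basis of an eigenspace is then an invariant function. It is therefore constant and equal to the dimension of the eigenspace. Hence $z_1^2+\dots+z_k^2\le k'$, where $k'$ is the last index with $\lambda_{k'}=\lambda_k$. If $a\,i^{-(1+\alpha)}\le\lambda_i\le b\,i^{-(1+\alpha)}$, then $k'\le Bk$ with $B=(b/a)^{1/(1+\alpha)}$. This covers the sphere.

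A student that samples its features uniformly from the $S<\infty$ teacher features has $w_i=\sqrt S\,(e_i)_M$, where $M$ is uniform and $(e_i)_M$ is the $M$-th entry of $e_i$ in the original feature basis. The pointwise bound holds when these entries are at most $\sqrt{B/S}$ in absolute value.

\subsubsection*{The spectrum alone does not fix the exponent}
Following \cite{hutter}, let the input be the integer $i$ with probability $p_i=\lambda_i/\tau_0$, where $\lambda_i=i^{-(1+\alpha)}$, and let $F(i)=\sqrt{\tau_0}\,e_i$. Then $\mathcal C$ has eigenvalues $\lambda_i$. Mode $i$ is learned exactly when input $i$ has been seen, so
\[
L(D)=\sum_i\lambda_i(1-p_i)^D\;\ge\;\frac12\sum_{i:\,p_i\le1/(2D)}\lambda_i\;\asymp\;D^{-\alpha/(1+\alpha)} .
\]
This contradicts \eqref{eq:main}. Giving $w$ the same law as $z$ produces the same failure for $L(P)$.

\subsubsection*{The variance-limited law can fail in mean}
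Take $S=2$ and a student with the single feature $z_1$, and let $z_2$ be an independent random sign. By \eqref{eq:ls}, the mean excess loss is $\lambda_2\,\E\big[1/\sum_a z_1(x_a)^2\big]$. Let $z_1$ be bounded and nonzero, with $\Pr(|z_1|<\epsilon)\asymp1/\log(1/\epsilon)$ as $\epsilon\to0$. The expectation is at least $\Pr(|z_1|<\epsilon)^D/(D\epsilon^2)$ for every $\epsilon>0$, so it is infinite for every $D$.

\section{The general bounds}\label{app:general}

Theorem 1 of \cite{bahri} concerns a random output $f$ with mean $m$, whose central moments of every order $k\ge2$ are $\cO(\epsilon)$. It states that $\E\ell(f)-\ell(m)=\cO(\epsilon)$ if $\ell$ is a polynomial, has bounded second derivative, or is 2-H\"older. In each case there are a constant $K$ and an integer $j\ge1$ with
\[
|\ell(m+h)-\ell(m)-\ell'(m)h|\le K(h^2+h^{2j})\qquad\text{for all }h .
\]
For a polynomial, $K$ is uniform over bounded $m$. Setting $h=f-m$ and taking expectations proves the claim.

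Theorems 2 and 3 of \cite{bahri} concern a model $f$ and a target $\mathcal F$ that agree at $n=D$ or $n=P$ independent points of a compact $d$-dimensional manifold. The model, target and loss have Lipschitz constants $K_f$, $K_{\mathcal F}$ and $K_L$, and the loss vanishes on the target. The claim is that the mean test loss is $\cO\big(K_L\max(K_f,K_{\mathcal F})\,n^{-1/d}\big)$.

We use the standard packing argument \cite{biau}. Add the test point $x_0$ to the sample, and let $\delta_a$ be the distance from $x_a$ to the nearest other point. The loss at $x_0$ is at most $K_L(K_f+K_{\mathcal F})\,\delta_0$. The open balls of radius $\delta_a/2$ about the points are disjoint, and each has volume at least a constant times $\delta_a^d$. Hence $\sum_a\delta_a^d\le V$ for a constant $V$ depending only on the manifold. By Jensen's inequality and exchangeability,
\[
\E\delta_0\le(\E\delta_0^d)^{1/d}\le\big(V/(n+1)\big)^{1/d},
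\]
which proves the claim.

\end{document}
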